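# An $n^{-1/3}$ Threshold for Hidden Convexity in Homogeneous Robust Quadratic Optimization with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust solutions of a homogeneous quadratic problem, with one interval parameter in the objective and one in the constraint, have been characterized under the hypothesis that four quadratic forms have a convex joint range. We determine how far this hypothesis reaches when the nominal constraint is a ball in $\mathbb R^n$ and the other three matrices are independent Gaussian orthogonal matrices. Let $r_1,r_2\in(0,1]$ be the normalized uncertainty radii. The joint range is nonconvex with probability tending to one as $n\to\infty$, however small the radii are. The weaker hypothesis that its upper image is convex holds with probability tending to one if $n^{1/3}r_1r_2\to0$, and to zero if $n^{1/3}r_1r_2\to\infty$. In the same model, strong robust duality nevertheless holds with probability $1-O(n^{-2/3})$. Finally, a deterministic example in two variables shows that the convexity hypothesis proposed for non-homogeneous problems does not imply the optimality conditions derived from it.

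## 1. Introduction

A nonconvex quadratic problem with one constraint has a hidden convex structure: by Dines' theorem [7], two quadratic forms have a convex joint range. Robust optimization puts this structure under strain, because an interval of matrices contributes two forms, one for each endpoint.

Jeyakumar and Li [11] treated an uncertain constraint. This leads to three forms, for which Polyak's theorem [15] gives convexity whenever some combination is definite and $n\ge3$. Barro, Sanogo, Zongo and Traoré [1] also allow an uncertain objective. They obtain an alternative theorem, a robust S-lemma and optimality conditions by assuming that the joint range $\Omega$ of four forms is convex. Their example meets this assumption because its matrices commute. This raises the question of how much two-sided uncertainty hidden convexity can tolerate when the data have no such structure.

The connection between nonconvexity and multiple extreme eigenvalues is known; see Gutkin, Jonckheere and Karow [10] and Dymarsky [8]. Mean densities of eigenvalue crossings in random families were studied by Wilkinson and Austin [17]. The closest probabilistic work is that of Breiding, Kozhasov and Lerario [4]. They express the mean number of singular points of a random three-dimensional spectrahedron as a volume, and evaluate it for $n=4$. A mean alone does not show that a crossing exists with high probability. To our knowledge, neither this fact nor the order of growth of the mean has been established.

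We study the Gaussian model of Section 2. It is enough for the argument of [1] that the upper image $\Omega+\mathbb R^4_+$ be convex, so we examine both hypotheses. The results are as follows.

- The range $\Omega$ is nonconvex with probability tending to one. For the upper image, the threshold is $r_1r_2\asymp n^{-1/3}$, whatever the ratio of the radii (Theorem 4).
- The underlying result is that a convex region of the parameter sphere is likely to contain a crossing of the two largest eigenvalues exactly when its area is large compared with $n^{-1/3}$ (Theorem 3). Consequently, the random spectrahedron has on the order of $n^{1/3}$ singular points (Corollary 1).
- The optimistic dual is exact with probability $1-O(n^{-2/3})$ (Theorem 5). Above the threshold, both convexity hypotheses therefore miss almost all instances with strong duality.

We also settle a question about the non-homogeneous problem. Flores-Bazán, García and Pérez [9] found a gap in the proof of [11, Theorem 5.1] and reported that they could not find a counterexample to its statement. We give one, which also applies to the extension in [1].

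Section 2 describes the model. Section 3 collects facts about quadratic forms and about one Gaussian matrix. Section 4 proves the threshold, and Section 5 treats the optimistic dual. Section 6 contains the counterexample, and Section 7 concludes.

## 2. Uncertain Quadratic Optimization Problem Model

We write $\mathbb S_n$ for the real symmetric $n\times n$ matrices, with the trace inner product. All matrix norms are Frobenius norms. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. The $L^8$ norm of a random variable is denoted by $\|\cdot\|_8$. The letters $c,C$ denote positive absolute constants, which may change from line to line. Throughout,
$$n\ge3,\qquad \eta=n^{-1/6}.$$

Let $A_u=A_0+uA_1$ and $B_v=B_0+vB_1$, where $u\in\mathcal U_1=[-r_1,r_1]$ and $v\in\mathcal U_2=[-r_2,r_2]$. The robust counterpart of the homogeneous problem is
$$\min_{x\in\mathbb R^n}\ \max_{u\in\mathcal U_1}\tfrac12x^TA_ux\quad\text{s.t.}\quad \tfrac12x^TB_vx+\beta\le0\quad\forall v\in\mathcal U_2. \tag{RP}$$
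Put $(M_1,M_2,M_3,M_4)=(A_{-r_1},A_{r_1},B_{-r_2},B_{r_2})$ and
$$q(x)=(x^TM_ix)_{i=1}^4,\qquad \Omega=q(\mathbb R^n),\qquad \Omega^+=\Omega+\mathbb R^4_+ .$$
If $\Omega$ is convex, then so is $\Omega^+$.

A GOE matrix is a random element of $\mathbb S_n$ with density proportional to $\exp(-\|H\|^2/4)$. Its off-diagonal entries have variance $1$ and its diagonal entries have variance $2$.

**Definition 1 (Gaussian model).** The matrices $A_0,A_1,B_1$ are independent GOE matrices, $B_0=4\sqrt n\,I$, and $r_1,r_2\in(0,1]$.

The factor $4\sqrt n$ puts the four matrices on the same spectral scale. It also makes every $B_v$ positive definite, except with exponentially small probability.

## 3. Convex Analysis of Quadratic Forms and Gaussian Matrices

### 3.1 Quadratic forms

**Theorem 1 (Polyak [15]).** Three real quadratic forms in at least three variables have a convex joint range if some linear combination of them is positive definite.

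Thus $\Omega$ would always be convex in the Gaussian model if either radius were zero.

**Remark 1.** Suppose that $M_3\succ0$. Then $\Omega^+$ is convex if and only if, for every $y\in\mathbb R^4$, exactly one of the following holds:

(i) $q(x)<y$ componentwise for some $x$;

(ii) there is $m\in\mathbb R^4_+\setminus\{0\}$ with $m^T(q(x)-y)\ge0$ for all $x$.

Indeed, $\Omega^+$ is closed, so it is convex exactly when the open set $\Omega+\operatorname{int}\mathbb R^4_+$ is convex. Convexity of this open set gives the alternative by separation. Conversely, the alternative exhibits it as an intersection of open half-spaces. The alternative theorem of [1] is the case $y=(2\alpha,2\alpha,-2\beta,-2\beta)$.

We call $S=\sum_i m_iM_i$ *conical* if $S\succeq0$, $\dim\ker S=2$, and the restrictions of the $M_i$ to $\ker S$ span all quadratic forms on that plane. The next lemma adapts the multiplicity criteria of [8,10].

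**Lemma 1.**

(i) If a conical combination exists, then $\Omega$ is not convex. If one exists with all $m_i>0$, then $\Omega^+$ is not convex.

(ii) Suppose that $M_3,M_4\succ0$. Suppose also that every positive semidefinite matrix $A_u+\mu B_v$, with $\mu\ge0$ and $(u,v)\in\mathcal U_1\times\mathcal U_2$, has kernel of dimension at most one. Then $\Omega^+$ is convex.

**Proof.** (i) Let $e,e'$ be a basis of $\ker S$, and put $y=\frac12(q(e)+q(e'))$. Suppose that $q(x)=y$, or that $q(x)\le y$ and all $m_i>0$. Then
$$0\le x^TSx=m^Tq(x)\le m^Ty=0.$$
In both cases $x\in\ker S$ and $q(x)=y$. The spanning property gives $xx^T=\frac12(ee^T+e'e'^T)$, which is impossible because the right side has rank two.

(ii) Let $y\in\operatorname{conv}\Omega$. Minimize $s$ subject to $X\succeq0$ and $\langle M_i,X\rangle\le y_i+s$ for all $i$. The minimum is attained at some $(X,s)$ with $s\le0$. Slater's condition gives a probability vector $m$ such that $S=\sum m_iM_i\succeq0$ and $SX=0$.

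The matrix $S$ is either positive definite or a positive multiple of some $A_u+\mu B_v$. Hence $X=xx^T$ for some $x$, and $q(x)\le y$. This proves $\Omega^+=\operatorname{conv}\Omega+\mathbb R^4_+$. ∎

### 3.2 The top gap of a Gaussian matrix

The ordered eigenvalues of a GOE matrix have density proportional to
$$\prod_{i<j}(\lambda_i-\lambda_j)\exp\Big(-\tfrac14\sum_k\lambda_k^2\Big). \tag{1}$$
We use the following published results.

**Theorem 2.**

(i) (Ledoux and Rider [13].) For a GOE matrix and $0<\varepsilon\le1$,
$$\mathbb P(|\lambda_1-2\sqrt n|\ge2\varepsilon\sqrt n)\le C\exp(-cn\varepsilon^{3/2}).$$

(ii) (Ramírez, Rider and Virág [16].) For GOE matrices, the vector $((\lambda_k-2\sqrt n)/\eta)_{k\le3}$ converges in law to a vector whose coordinates are almost surely distinct.

(iii) (Bobkov [2].) If a real random variable $\xi$ has a log-concave density, then $\operatorname{Var}\varphi(\xi)\le12\operatorname{Var}(\xi)\,\mathbb E\varphi'(\xi)^2$ for smooth $\varphi$.

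By (i), each moment of $(\lambda_1-2\sqrt n)/\eta$ is bounded uniformly in $n$. Deviations beyond $2\sqrt n$ are handled by the case $\varepsilon=1$, the bound $|\lambda_1|\le\|H\|$ and the Cauchy–Schwarz inequality. In particular, $\operatorname{Var}\lambda_1\le C\eta^2$.

Set
$$z=2\sqrt n+\mathrm i\eta,\qquad h_k=\frac1{z-\lambda_k},\qquad \tau=\eta\Big(\sum_kh_k-\sqrt n\Big),\qquad \Psi(\xi)=\sum_{k\ge3}\frac1{\xi-\lambda_k}-\frac\xi2 .$$
The first assertion below is a special case of the optimal local law of Bourgade, Mody and Pain [3]. We include a short proof by their method.

**Lemma 2.** Each moment of $|\tau|$ is bounded uniformly in $n$. Moreover, for real $\xi>\lambda_3$, with $D=|z-\xi|/\eta$ and $\Delta=(\xi-\lambda_3)/\eta$,
$$\eta^2\sum_{k\ge3}\frac1{(\xi-\lambda_k)^2}\le\Big(1+\frac D\Delta\Big)^2|\tau|,\qquad \eta|\Psi(\xi)|\le2+D+\Big(1+D+\frac{D^2}\Delta\Big)|\tau|. \tag{2}$$

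**Proof.** We have $|h_k|\le1/\eta$ and $\eta^2\sum|h_k|^2=-\operatorname{Im}\tau\le|\tau|$.

Let $F$ be a polynomial in $\tau$ and $\bar\tau$, and let $\rho$ be the density (1). Since $\rho$ vanishes on the boundary of the ordered chamber, $\sum_k\int\partial_k(h_kF\rho)=0$. Expanding gives
$$\mathbb E\Big[F\Big(\big(\textstyle\sum h_k\big)^2-z\sum h_k+n+\sum h_k^2\Big)\Big]=-2\,\mathbb E\sum h_k\partial_kF .$$
After multiplication by $\eta^2$, this becomes
$$\mathbb E\Big[F\Big(\tau^2-\mathrm i\eta^2\tau-\mathrm i+\eta^2\textstyle\sum h_k^2\Big)\Big]=-2\eta^2\,\mathbb E\sum h_k\partial_kF .$$
Take $F=\bar\tau^{\,j}\tau^{j-2}$ with $j\ge2$. Since $|\partial_k\tau|=\eta|h_k|^2$, we obtain
$$\mathbb E|\tau|^{2j}\le2\,\mathbb E|\tau|^{2j-1}+4j\,\mathbb E|\tau|^{2j-2}.$$
Hölder's inequality now bounds the moments.

For $k\ge3$, the triangle inequality gives $(\xi-\lambda_k)^{-1}\le(1+D/\Delta)|h_k|$. This proves the first part of (2). It also gives
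$$\big|(\xi-\lambda_k)^{-1}-h_k\big|\le\eta D(1+D/\Delta)|h_k|^2 .$$
Sum over $k\ge3$, and use $\eta(|h_1|+|h_2|)\le2$ and $\eta|\sqrt n-\xi/2|\le D$. This proves the second part. ∎

Let $g=\lambda_1-\lambda_2$, and let $\mathcal F$ be the $\sigma$-algebra generated by $\lambda_2,\dots,\lambda_n$. By (1), the conditional density of $g$ given $\mathcal F$ is proportional to $sW(s)$ for $s>0$, where
$$(\log W)'(s)=\Psi(\lambda_2+s).$$
This density is log-concave because $\Psi$ is decreasing.

Let $V=V(H)$ be the conditional distribution function of $g$, evaluated at $g$. Then $V$ is uniform on $(0,1)$ and independent of $\mathcal F$. We shall detect small gaps through the event $\{V\le p\}$.

**Lemma 3.**

(i) For $0<\delta\le\eta$, we have $\mathbb P(g\le\delta)\le C\delta^2/\eta^2$.

(ii) For each $\kappa>0$, there are constants $L,L'\ge2$, independent of $n$, and an event $\mathcal A\in\mathcal F$ with $\mathbb P(\mathcal A^c)\le\kappa$, on which
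$$|\lambda_2-2\sqrt n|\le L\eta,\qquad \lambda_2-\lambda_3\ge\eta/L,$$
and on which $V\le p\le(L')^{-2}$ implies $g\le L'\sqrt p\,\eta$.

**Proof.** (i) The variable $a=\eta/(1+\eta|\Psi(\lambda_2+\eta)|)$ is $\mathcal F$-measurable. For $0\le s\le s'\le a$, we have $W(s)\le eW(s')$. If $\delta\le a$, rescaling $[0,\delta]$ to $[0,a]$ therefore gives
$$\mathbb P(g\le\delta\mid\mathcal F)\le e\,\delta^2a^{-2}\,\mathbb P(g\le\eta\mid\mathcal F).$$
This inequality is trivial if $a<\delta\le\eta$. Hence $\mathbb P(g\le\delta)\le e\delta^2\,\mathbb E[a^{-2}\mathbf 1_{\{g\le\eta\}}]$.

Apply (2) at $\xi=\lambda_2+\eta$. On $\{g\le\eta\}$ we have $\Delta\ge1$ and $D\le2+|\lambda_1-2\sqrt n|/\eta$. The moment bounds show that the last expectation is at most $C\eta^{-2}$.

(ii) Define $\mathcal A$ by the two displayed conditions, together with
$$\eta|\Psi(\lambda_2)|\le L,\qquad \mathbb P(g\le L\eta\mid\mathcal F)\ge\tfrac12 .$$
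By Theorem 2(ii), Lemma 2 and Markov's inequality, $\mathbb P(\mathcal A^c)\to0$ as $L\to\infty$, uniformly in $n$.

On $\mathcal A$ we have $W(s')\le e^{L^2}W(s)$ for $0\le s\le s'\le L\eta$. Rescaling gives
$$\mathbb P(g\le tL\eta\mid\mathcal F)\ge\tfrac12t^2e^{-L^2}\qquad(0\le t\le1).$$
The conditional distribution function is strictly increasing, so $L'=\sqrt2\,Le^{L^2/2}$ has the required property. ∎

Small variance is related to fast decorrelation in Chatterjee's theory of superconcentration [5]. Here we obtain decorrelation from the independence of $V$ and $\mathcal F$.

**Lemma 4.** Let $H,\widetilde H$ be independent GOE matrices, and let $H'=\cos d\,H+\sin d\,\widetilde H$ with $0<d<\pi$. For $0<p<1$,
$$\mathbb P(V(H)\le p,\ V(H')\le p)\le p^2+\frac{Cp\,\eta}{\sin d}.$$

**Proof.** Let $f=\mathbf 1_{\{V\le p\}}-p$, and let $f=\sum_{k\ge1}f_k$ be its Hermite expansion in the entries of $H$. Each $f_k$ is a polynomial invariant under orthogonal conjugation.

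Any such polynomial $\varphi$ is a function of the eigenvalues, and $|\partial\varphi/\partial\lambda_1|\le\|\nabla\varphi\|$. We have $\mathbb E[f\mid\mathcal F]=0$ and $\mathbb E[f^2\mid\mathcal F]\le p$. Applying Theorem 2(iii) conditionally, we get
$$\mathbb E[f\varphi]\le\mathbb E\sqrt{12p\operatorname{Var}(\lambda_1\mid\mathcal F)\,\mathbb E[\|\nabla\varphi\|^2\mid\mathcal F]}\le\sqrt{12p\operatorname{Var}(\lambda_1)\,\mathbb E\|\nabla\varphi\|^2}.$$
Choose $\varphi=\sum_{k=1}^jf_k/k$ and put $\Sigma_j=\sum_{k=1}^j\mathbb Ef_k^2/k$. Then $\mathbb E[f\varphi]=\Sigma_j$ and $\mathbb E\|\nabla\varphi\|^2=\Sigma_j/2$. Hence $\Sigma_j\le Cp\eta^2$ for every $j$.

Mehler's formula and the bound $k|\cos d|^k\le2/\sin^2d$ give
$$|\mathbb E f(H)f(H')|=\Big|\sum_k(\cos d)^k\,\mathbb Ef_k^2\Big|\le\frac{Cp\eta^2}{\sin^2d}.$$
The left side is also at most $p$. The geometric mean of these two bounds proves the lemma. ∎

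## 4. Characterization of the Convex Regime under Data Uncertainty

### 4.1 Eigenvalue crossings

In the Gaussian model, put
$$H(\theta)=-(\theta_0A_0+\theta_1A_1+\theta_2B_1),\qquad\theta\in\mathbb R^3 .$$
The law of this family is invariant under rotations of $\theta$. Orthonormal values of $\theta$ give independent GOE matrices. We denote the standard basis of $\mathbb R^3$ by $e_0,e_1,e_2$, and area on the unit sphere $S^2$ by $|\cdot|$. The set of *crossings* is
$$\mathcal Z=\{\theta\in S^2:\lambda_1(H(\theta))=\lambda_2(H(\theta))\}.$$

Matrices whose largest eigenvalue has multiplicity $j$ form a manifold of codimension $j(j+1)/2-1$. Its tangent vectors are the matrices whose compression to the top eigenspace is scalar. The map $(\theta,A_0,A_1,B_1)\mapsto H(\theta)$ is a submersion. By parametric transversality, the following holds almost surely, and we assume it from now on.

**(T)** The set $\mathcal Z$ is finite. At each $\zeta\in\mathcal Z$ the top eigenspace is a plane, and the compressions to this plane of $I$ and of the $H(e)$, $e\perp\zeta$, span $\mathbb S_2$.

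Wherever $\lambda_2>\lambda_3$, let $P(\theta)$ be the projection onto the span of the top two eigenvectors. Put
$$\Theta(\theta)=\|PH(e)P\|^2+\|PH(e')P\|^2,$$
where $e,e'$ is an orthonormal basis of $\theta^\perp$. For fixed $\theta$, this variable is independent of $H(\theta)$ and has the law of $2\chi_6^2$. By (T), $\Theta$ is positive and continuous near every crossing.

**Lemma 5.** For every open set $\mathcal O\subset S^2\times(0,\infty)$,
$$\mathbb E\,\#\{\zeta\in\mathcal Z:(\zeta,\Theta(\zeta))\in\mathcal O\}\le C\eta^{-2}\int_{S^2}\mathbb E\big[\Theta(\theta)\mathbf 1_{\mathcal O}(\theta,\Theta(\theta))\big]\,d\theta .$$
In particular, $\mathbb E\,\#(\mathcal Z\cap Q)\le Cn^{1/3}|Q|$ for every closed $Q\subset S^2$.

**Proof.** At distance $d$ from a crossing $\zeta$, first-order perturbation theory gives $g\le\sqrt{2\Theta(\zeta)}\,d+O(d^2)$. As $\delta\to0$, the set $\{g\le\delta\}$ therefore contains a cap around $\zeta$ of area $(1-o(1))\pi\delta^2/(2\Theta(\zeta))$. Hence the number of crossings in question is at most
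$$\liminf_{\delta\to0}\frac2{\pi\delta^2}\int_{S^2}\Theta\,\mathbf 1_{\mathcal O}(\theta,\Theta)\,\mathbf 1_{\{g\le\delta\}}\,d\theta .$$
Apply Fatou's lemma, independence and Lemma 3(i). The last assertion follows by approximating $Q$ with open neighborhoods. ∎

The next lemma shows that a small gap usually signals a nearby crossing. Its last step uses the eigenvector sign change of Longuet-Higgins [14].

**Lemma 6.** For every $\kappa>0$ there is $p\in(0,1)$ such that, for all $n\ge3$ and $\theta\in S^2$,
$$\mathbb P\big(V(H(\theta))\le p,\ \operatorname{dist}(\theta,\mathcal Z)>\eta\big)\le\kappa p .$$

**Proof.** We may take $\theta=e_0$. Apply Lemma 3(ii) to $H(e_0)$, with $\kappa/2$ in place of $\kappa$. Since $V$ is independent of $\mathcal F$, we have $\mathbb P(\{V\le p\}\cap\mathcal A^c)\le\kappa p/2$.

It therefore suffices to find a crossing within distance $\eta$ on $\mathcal A\cap\{V\le p\}$, outside events of total probability $o(p)$. All estimates below are uniform in $n$ as $p\to0$, with $L,L'$ fixed.

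*Step 1: the eigenvalues along a loop.* Put $\varepsilon=p^{1/4}$ and $R=\varepsilon\eta$. Let $\gamma$ be the unit-speed path that follows the geodesic from $e_0$ to $(\cos R,\sin R,0)$ and then goes once around the circle
$$(\cos R,\ \sin R\cos\phi,\ \sin R\sin\phi).$$
Its length is at most $8R$. Write $H_t=H(\gamma(t))$, so that $\dot H_t=H(\dot\gamma(t))$. At each smooth point of the path, these are independent GOE matrices. Almost surely $H_t$ has simple spectrum for all $t$, because repeated eigenvalues have codimension two.

Each $\dot\lambda_k$ is a diagonal entry of $\dot H_t$ in an eigenbasis of $H_t$, so it has law $N(0,2)$. Minkowski's and Markov's inequalities give
$$\mathbb P\Big(\max_{k\le3}\int|\dot\lambda_k|\,dt>\frac\eta{4L}\Big)\le C_L\varepsilon^8=o(p).$$
Discard this event. On the rest of $\mathcal A\cap\{V\le p\}$, for small $p$, the following event holds at every $t$:
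$$\mathcal G_t=\Big\{|\lambda_i(H_t)-2\sqrt n|\le2L\eta\ \ (i=1,2),\quad \lambda_2(H_t)-\lambda_3(H_t)\ge\frac\eta{2L}\Big\}.$$

*Step 2: the top eigenplane along the loop.* Let $P_t=P(\gamma(t))$, and let $E_0$ be the $n\times2$ matrix of the top two unit eigenvectors of $H(e_0)$. Parallel transport [12] gives orthonormal frames $E_t$ of the ranges of $P_t$, satisfying
$$\dot E_t=\dot P_tE_t,\qquad P_t\dot E_t=0.$$
Write $K^\circ$ for the traceless part of $K\in\mathbb S_2$, and define
$$K_a(t)=(E_t^TH(e_a)E_t)^\circ\quad(a=0,1,2),\qquad Z_t=\|\dot E_t\|+\sum_{a=0}^2\|\dot K_a(t)\| .$$
We claim that
$$\|Z_t\mathbf 1_{\mathcal G_t}\|_8\le C_L/\eta. \tag{3}$$

Fix $t$, condition on $H_t$, and take matrix entries in its eigenbasis. Put $\sigma^2=\sum_{k\ge3}(\lambda_2-\lambda_k)^{-2}$. Up to symmetry, the only nonzero entries of $\dot P_t$ are
$$\dot P_{ik}=\frac{\dot H_{ik}}{\lambda_i-\lambda_k},\qquad i\le2<k.$$
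Thus $\|\dot E_t\|$ has conditional $L^8$ norm at most $C\sigma$.

The derivative of $E_t^TH(e_a)E_t$ is orthogonally conjugate to the $2\times2$ matrix
$$T_{ij}=\sum_{k\ge3}\Big(\frac{\dot H_{ik}H(e_a)_{jk}}{\lambda_i-\lambda_k}+\frac{\dot H_{jk}H(e_a)_{ik}}{\lambda_j-\lambda_k}\Big).$$
In particular, $\|\dot K_a\|=\|T^\circ\|$. Complete $\gamma,\dot\gamma$ to an orthonormal basis with a vector $\nu$, and write $e_a=c_0\gamma+c_1\dot\gamma+c_2\nu$. For $i\le2<k$,
$$H(e_a)_{ik}=c_1\dot H_{ik}+c_2H(\nu)_{ik},$$
and the entries on the right are conditionally independent standard Gaussians.

It follows that $\mathbb E[T\mid H_t]$ is diagonal, with entries $2c_1\sum_{k\ge3}(\lambda_i-\lambda_k)^{-1}$. Its traceless part has norm at most $2(\lambda_1-\lambda_2)\sigma^2$. The entries of $T-\mathbb E[T\mid H_t]$ are Gaussian polynomials of degree two, with conditional variance at most $C\sigma^2$. By Gaussian hypercontractivity, their conditional $L^8$ norms are at most $C\sigma$.

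On $\mathcal G_t$ we have $\lambda_1-\lambda_2\le4L\eta$, and (2) gives $\eta^2\sigma^2\le C_L|\tau|$. Since $H_t$ is a GOE matrix, Lemma 2 proves (3).

Integrating (3), we obtain
$$\mathbb P\Big(\int Z_t\mathbf 1_{\mathcal G_t}\,dt>\varepsilon^{1/4}\Big)\le C_L\varepsilon^6=o(p).$$
After discarding this event as well, we have
$$\int Z_t\,dt\le\varepsilon^{1/4}. \tag{4}$$

*Step 3: comparison with a linear family.* Define
$$J(s_1,s_2)=s_1K_1(0)+s_2K_2(0).$$
Given $H(e_0)$, this is a nondegenerate Gaussian linear map between two planes. Its law depends neither on $n$ nor on $H(e_0)$. After discarding a further part of $\{V\le p\}$ of probability $o(p)$, we may assume that its least singular value is at least $\varepsilon^{1/8}$.

Let $K(t)=(E_t^TH_tE_t)^\circ$. Since $\dot E_t^TH_tE_t=0$, we have $\dot K=\sum_a\dot\gamma_aK_a(t)$. Also $K(0)=K_0(0)$. Hence (4) gives
$$\Big\|K(t)-\sum_a\gamma_a(t)K_a(0)\Big\|\le8R\varepsilon^{1/4}.$$
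Lemma 3(ii) gives $\|K_0(0)\|\le L'\sqrt p\,\eta=L'\varepsilon R$. On the circle, therefore,
$$\|K(t)-\sin R\,J(\cos\phi,\sin\phi)\|\le R(8\varepsilon^{1/4}+L'\varepsilon). \tag{5}$$
The term $\sin R\,J(\cos\phi,\sin\phi)$ has norm at least $R\varepsilon^{1/8}/2$. For small $p$, this is more than twice the error in (5).

*Step 4: the sign change.* Identify $\left(\begin{smallmatrix}a&b\\b&-a\end{smallmatrix}\right)$ with $a+\mathrm ib$. The angle of its top eigenvector is half the argument of this number. The loop $J(\cos\phi,\sin\phi)$ winds once around zero. By (5), a continuous unit top eigenvector $y_t$ of $K(t)$ turns through $\pm\pi$ along the circle, with an error of at most $\pi/6$.

By (4), the frame $E_t$ changes by at most $\varepsilon^{1/4}\le1/2$. Thus the continuous top eigenvector $E_ty_t$ of $H_t$ has a negative inner product between its initial and final values on the circle. It therefore returns with the opposite sign.

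If the top eigenvalue were simple on the enclosed cap, its eigenline bundle there would be trivial, and no sign change could occur. Hence the cap, whose radius is $R\le\eta$, contains a crossing. ∎

We call a closed set $Q\subset S^2$ *convex* if it lies in an open hemisphere and contains the shorter arc between any two of its points.

**Theorem 3 (Threshold for crossings).** There is a nonincreasing function $\omega$, with $\omega(\Lambda)\to0$ as $\Lambda\to\infty$, having the following property. For every $n\ge3$ and every convex $Q\subset S^2$ of positive area, with $\Lambda=n^{1/3}|Q|$,
$$c\min\{1,\Lambda\}\le\mathbb P(\mathcal Z\cap Q\ne\emptyset)\le C\Lambda,\qquad \mathbb P(\mathcal Z\cap Q=\emptyset)\le\omega(\Lambda).$$

**Proof.** The bound $C\Lambda$ follows from Lemma 5.

The set $Q$ may be much thinner than $\eta$, so a crossing near $Q$ need not lie in $Q$. To handle this, let $O$ be an independent uniformly random rotation. The sets $Q$ and $OQ$ meet $\mathcal Z$ with the same probability.

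Fix $\kappa\in(0,1)$ and take $p$ from Lemma 6. If $\operatorname{dist}(\theta,\mathcal Z)\le\eta$, let $\zeta(\theta)$ be the nearest crossing, which is unique for almost every $\theta$. Otherwise put $\zeta(\theta)=\theta$. Define
$$N=\int_{S^2}\mathbf 1_{\{V(H(\theta))\le p\}}\,\mathbf 1_{\{\zeta(\theta)\in OQ\}}\,d\theta,$$
and let $N'$ be the contribution of those $\theta$ with $\operatorname{dist}(\theta,\mathcal Z)>\eta$. Averaging over $O$ first gives
$$\mathbb EN=p|Q|,\qquad \mathbb EN'\le\kappa p|Q|. \tag{6}$$
If $OQ$ contains no crossing, then $N=N'$.

Let $k(d)$ be the probability that two given points at distance $d$ both lie in $OQ$. Convexity of $Q$ makes $k$ nonincreasing on $[0,\pi]$. Moreover,
$$k(0)=\frac{|Q|}{4\pi},\qquad 8\pi^2\int_0^\pi k(s)\sin s\,ds=|Q|^2 .$$
These facts imply $k(d)\le\min\{|Q|,|Q|^2/d^2\}$. Put $k^*(s)=k(\max\{s-2\eta,0\})$. Then
$$I^*:=\int_0^\pi k^*(s)\,ds\le2\eta|Q|+2|Q|^{3/2},$$
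and, since the sine is $1$-Lipschitz,
$$\int_0^\pi k^*(s)\sin s\,ds\le\frac{|Q|^2}{8\pi^2}+2\eta I^* .$$
The map $\zeta$ moves each point by at most $\eta$. Averaging over $O$ and applying Lemma 4, we find
$$\mathbb EN^2\le8\pi^2\int_0^\pi\Big(p^2+\frac{Cp\eta}{\sin s}\Big)k^*(s)\sin s\,ds\le p^2|Q|^2+Cp\eta I^* .$$
Consequently,
$$\frac{\operatorname{Var}N}{(\mathbb EN)^2}\le\frac Cp\big(\Lambda^{-1}+\Lambda^{-1/2}\big). \tag{7}$$

If $N=N'$, then $N\le\mathbb EN/2$ or $N'\ge\mathbb EN/2$. Chebyshev's and Markov's inequalities give
$$\mathbb P(\mathcal Z\cap Q=\emptyset)\le2\kappa+\frac C{p}\big(\Lambda^{-1}+\Lambda^{-1/2}\big).$$
Here $p$ depends only on $\kappa$. The infimum of the right side over $\kappa$ defines a suitable function $\omega$.

Finally, take $\kappa=1/2$. By (6), (7) and the Cauchy–Schwarz inequality,
$$\mathbb P(\mathcal Z\cap Q\neq\emptyset)\ge\frac{(\mathbb E(N-N'))^2}{\mathbb EN^2}\ge c\min\{1,\Lambda\}. \qquad ∎$$

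We shall also use the event
$$\mathcal E=\{\sqrt n\le\lambda_1(H(\theta))\le3\sqrt n\ \text{ for all }\theta\in S^2\},\qquad \mathbb P(\mathcal E^c)\le Ce^{-cn}. \tag{8}$$
To obtain this estimate, apply Theorem 2(i) with $\varepsilon=1/8$ on a fixed $1/10$-net of $S^2$. The function $\lambda_1(H(\cdot))$ is sublinear. If its values on the net lie in $[\frac74\sqrt n,\frac94\sqrt n]$, then all its values on $S^2$ lie in $[\frac32\sqrt n,\frac52\sqrt n]$.

**Corollary 1.** Let $\sigma_n$ be the number of points of the random spectrahedron $\{\theta\in\mathbb R^3:I-H(\theta)\succeq0\}$ at which $I-H(\theta)$ has corank two. For all sufficiently large $n$,
$$cn^{1/3}\le\mathbb E\sigma_n\le Cn^{1/3}.$$
For every $\varepsilon>0$ there is $K$ such that $\mathbb P(K^{-1}n^{1/3}\le\sigma_n\le Kn^{1/3})\ge1-\varepsilon$ for all sufficiently large $n$.

**Proof.** We have $\sigma_n\le\#\mathcal Z$, with equality on $\mathcal E$. Lemma 5 gives the upper bounds.

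For fixed $\Lambda$ and large $n$, the sphere contains at least $cn^{1/3}/\Lambda$ disjoint caps of area $\Lambda n^{-1/3}$. By Theorem 3 and Markov's inequality, at least half of them contain a crossing with probability at least $1-2\omega(\Lambda)$. Taking $\Lambda$ large and using (8) gives the lower bounds. ∎

### 4.2 The robust problem

**Theorem 4 (Threshold for convexity).** In the Gaussian model, put $\Lambda=n^{1/3}r_1r_2$.

(i) The probability that $\Omega$ is convex tends to zero as $n\to\infty$, uniformly in $r_1,r_2\in(0,1]$.

(ii) The upper image satisfies
$$c\min\{1,\Lambda\}-Ce^{-cn}\le\mathbb P(\Omega^+\text{ is not convex})\le C\Lambda+Ce^{-cn}$$
and
$$\mathbb P(\Omega^+\text{ is convex})\le\omega(c\Lambda)+Ce^{-cn}.$$
In particular, as $n\to\infty$, the probability that $\Omega^+$ is convex tends to one if $\Lambda\to0$, and to zero if $\Lambda\to\infty$.

**Proof.** (i) Both radii are positive, so the $M_i$ span the same space as $I,A_0,A_1,B_1$. By (T), each $\zeta\in\mathcal Z$ gives the conical combination $\lambda_1(H(\zeta))I-H(\zeta)$. Apply Lemma 1(i), and Theorem 3 with a fixed cap.

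(ii) We work on $\mathcal E$, where every $B_v$ is positive definite. We have
$$A_u+\mu B_v=4\sqrt n\,\mu I-H(1,u,\mu v). \tag{9}$$
Let $Q_-$ and $Q_+$ be the radial projections to $S^2$ of the rectangles
$$\{(1,u,w):|u|\le r_1/2,\ |w|\le r_2/8\},\qquad \{(1,u,w):|u|\le r_1,\ |w|\le2r_2\},$$
respectively. Both are convex, and their areas lie between $cr_1r_2$ and $Cr_1r_2$.

Suppose that $Q_-$ contains a crossing, in the direction $(1,u,w)$. Put
$$\mu=\frac{\lambda_1(H(1,u,w))}{4\sqrt n}\ge\frac14,\qquad v=\frac w\mu .$$
Then $u$ and $v$ are interior points of their intervals. Hence (9) is a conical combination with four positive coefficients. By Lemma 1(i), $\Omega^+$ is not convex.

Conversely, suppose that $\Omega^+$ is not convex. By Lemma 1(ii), some matrix (9), with $\mu\ge0$ and $(u,v)\in\mathcal U_1\times\mathcal U_2$, is positive semidefinite and has corank at least two. The direction $(1,u,\mu v)$ is then a crossing. By (8), $4\mu\le3\sqrt{2+\mu^2}$, so $\mu<2$. This crossing therefore lies in $Q_+$.

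The estimates follow from (8) and Theorem 3, applied to $Q_-$ and $Q_+$. ∎

**Remark 2.** Up to a linear isomorphism, $\Omega$ is the cone over
$$\{(x^TA_0x,\ x^TA_1x,\ x^TB_1x):x\in\mathbb R^n,\ x^Tx=1\}.$$
Part (i) thus says that the real joint numerical range of three independent GOE matrices is nonconvex with probability tending to one. For two matrices and $n\ge3$, this range is always convex, by Brickman's theorem [6].

## 5. Optimistic Dual and Strong Robust Duality

The optimistic dual of (RP) is
$$\max_{(u,v)\in\mathcal U_1\times\mathcal U_2,\ \mu\ge0}\ \inf_{x\in\mathbb R^n}\Big\{\tfrac12x^T(A_u+\mu B_v)x+\mu\beta\Big\}. \tag{OD}$$
By Remark 1 and Theorem 4, above the threshold the alternative typically fails at some vector $y$. The particular vector relevant to (RP) is rarely affected.

**Theorem 5.** In the Gaussian model, let $\beta<0$. With probability at least $1-Cn^{-2/3}$, uniformly in the radii, (RP) and (OD) have the same optimal value and both attain it.

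**Proof.** Work on $\mathcal E$, and relax $xx^T$ in (RP) to $X\succeq0$. The relaxation has a compact feasible set and a Slater point. Take an optimal $X$, and combine the multipliers of the endpoint inequalities. This gives $(u,v)\in\mathcal U_1\times\mathcal U_2$ and $\mu\ge0$ such that
$$A_u+\mu B_v\succeq0,\qquad (A_u+\mu B_v)X=0,$$
and the relaxed value is $\mu\beta$. By complementary slackness, $u$ maximizes $\langle A_u,X\rangle$, and $v$ maximizes $\langle B_v,X\rangle$ if $\mu>0$. Comparing with the parameter value zero gives
$$\langle H(0,u,\mu v),X\rangle\le0. \tag{10}$$

If $X$ has rank at most one, weak duality proves the assertion. Otherwise, the direction $\zeta$ of $(1,u,\mu v)$ is a crossing, and $X$ is supported on its top eigenplane. Rescale $X$ to have trace one, and let $d=\operatorname{dist}(\zeta,e_0)<\pi/2$.

If $d>0$, the unit vector along $(0,u,\mu v)$ equals $\sin d\,\zeta+\cos d\,\nu$ for a unit vector $\nu\perp\zeta$. Then (10) yields
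$$\sqrt n\sin d\le\lambda_1(H(\zeta))\sin d\le-\cos d\,\langle H(\nu),X\rangle\le\cos d\,\sqrt{\Theta(\zeta)}.$$
Thus $\Theta(\zeta)>nd^2/2$. This also holds if $d=0$, since $\Theta(\zeta)>0$.

Apply Lemma 5 to $\mathcal O=\{(\theta,s):s>n\operatorname{dist}(\theta,e_0)^2/2\}$. For fixed $s$, the corresponding set of $\theta$ has area at most $2\pi s/n$. The expected number of such crossings is therefore at most
$$C\eta^{-2}\,\mathbb E\Theta^2/n\le Cn^{-2/3}.$$
Together with (8), this proves the theorem. ∎

## 6. Example

For non-homogeneous problems, [1] and [11] impose convexity on the homogenized forms at two opposite corners of each parameter rectangle. In [1] this property is called DPJ-convexity. We show that it is insufficient, even with a certain objective and strongly convex constraints. Consider
$$\min_{x\in\mathbb R^2}\ -3x_1^2-2x_2^2\quad\text{s.t.}\quad 2x_1^2+(2+v)x_2^2+2\varsigma x_1-4\le0\quad\forall v,\varsigma\in[-1,1]. \tag{P}$$

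**Proposition 1.** Problem (P) is strictly feasible, the point $\bar x=(1,0)$ is a robust optimal solution, and (P) is DPJ-convex at $\bar x$. No scenario and multiplier satisfy the first-order, complementary slackness and second-order conditions at $\bar x$. The robust value is $-3$, whereas the optimistic dual value is $-6$.

**Proof.** The robust constraint is $2x_1^2+2|x_1|+3x_2^2\le4$. It holds strictly at the origin and implies $|x_1|\le1$. For feasible $x$,
$$3x_1^2+2x_2^2\le\tfrac13\big(5x_1^2-4|x_1|+8\big)\le3,$$
with equality at $\bar x$. Hence $\bar x$ is optimal.

Up to a common factor $2$, the forms in the convexity hypothesis are
$$f=-3x_1^2-2x_2^2+3t^2,\qquad g_\pm=2x_1^2+2x_2^2-4t^2\pm(x_2^2+2x_1t),$$
with $f$ repeated in the definition of [1]. We have
$$-5f-2g_+-2g_-=7x_1^2+2x_2^2+t^2 .$$
By Theorem 1, their joint range is convex.

Let $\mu\ge0$ be a multiplier. The Hessian of the Lagrangian can be positive semidefinite only if $\mu\ge3/2$. Complementary slackness at $\bar x$ then forces $\varsigma=1$. The first-order condition becomes $-6+6\mu=0$, which is a contradiction.

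Finally, a finite dual value requires $\mu\ge3/2$. Evaluation at $x=0$ bounds that value by $-4\mu\le-6$. Equality is attained at $\mu=3/2$ and $v=\varsigma=0$. ∎

This disproves [11, Theorem 5.1], in the form stated in [9]. It also disproves the characterization in [1, Section 4.2] and the strong duality statement in [1, Corollary 2]. It is consistent with the corrected theorem of [9], whose hypothesis involves all four corners.

## 7. Conclusion

In the Gaussian homogeneous model, uncertainty in only the objective or only the constraint preserves convexity of the joint range. Uncertainty in both destroys it with probability tending to one. Passing to the upper image recovers convexity with probability tending to one precisely when $r_1r_2=o(n^{-1/3})$. Strong duality remains typical above this threshold, so neither convexity hypothesis explains it there.

Our proof gives no explicit rate for the function $\omega$, and it does not identify the limiting probability when $n^{1/3}r_1r_2$ stays fixed. These questions remain open, as does the extension to non-Gaussian data.
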